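\documentclass[letterpaper,11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[colorlinks,linkcolor=orange,citecolor=blue]{hyperref}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{assumption}[theorem]{Assumption}
\newcommand{\RR}{\mathbb R}
\newcommand{\EE}{\mathbb E}
\newcommand{\PP}{\mathbb P}
\newcommand{\cD}{\mathcal D}
\newcommand{\cL}{\mathcal L}
\newcommand{\cE}{\mathcal E}
\newcommand{\cF}{\mathcal F}
\newcommand{\cX}{\mathcal X}
\newcommand{\ud}{\,\mathrm d}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\Var}{Var}
\DeclareMathOperator{\Cov}{Cov}
\DeclareMathOperator{\mmse}{mmse}

\title{\bf Diffusion Model Seed by Seed: Error Amplification,\\ Information Threshold, and Statistical Complexity}
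\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Statistical theory for diffusion models usually compares the generated distribution with a data distribution on a smooth manifold. Experiments show something stronger: models trained on disjoint data turn the same random seed into nearly the same sample. We identify when this happens for the DDIM and DDPM samplers, with no Lipschitz condition on the score and no dependence on the ambient dimension. Let $I$ be the mutual information between a data point and its noisy version at noise level $\sigma$. For every bounded distribution, we show that the logarithm of the error amplification grows only like the square root of $I$. For data whose information content concentrates, this yields a sharp threshold at $\log n=I$. Above it, the model built from $n$ samples follows the population model seed by seed. Below it, the trajectories separate and the model has memorized a training point. The threshold gives an exact asymptotic formula for the same-seed error of DDPM. For arbitrary data of intrinsic dimension $d>4$, with no manifold or curvature assumption, the generated sample itself converges at the minimax rate $n^{-1/d}$.
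\end{abstract}

\section{Introduction}

A diffusion model turns Gaussian noise into data by following an estimated score function \cite{ho,song}. These models work in dimensions where nonparametric estimation should be hopeless, and the usual explanation is that data have low intrinsic dimension. Zhang, Huang, Zhao, Wang and Chen \cite{source} make this precise for a $\beta$-H\"older density on a smooth $d$-dimensional manifold in $\RR^D$. They prove the Wasserstein rate $n^{-(\beta+1)/(d+2\beta)}$. The prefactor is a power of $D$ whose degree grows with the curvature.

A theorem of this kind says that the law of the output is right. It says nothing about the output for a given seed. Yet much of the evidence that diffusion models generalize concerns individual seeds. Networks trained on disjoint data sets reproduce their own training images when the sets are small. When the sets are large, they produce nearly the same new image from the same seed \cite{kadkhodaie,hzhang}.

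This is hard to explain because a sampler is an expanding dynamical system. Near the boundary between two modes, the Lipschitz constant of the score explodes. An early error can then be magnified at every later noise level while the output law stays correct. We ask two questions.

\smallskip
\noindent{\bf Q1}: {\it How many samples does a diffusion model need before it generates, seed by seed, what the population model would generate?}

\noindent{\bf Q2}: {\it Does the answer require bounded curvature, or a manifold at all?}

\subsection{Contribution}

We compare two samplers that share a seed. The \emph{population model} uses the true score and outputs $T$. The \emph{empirical model} uses the exact minimizer of the denoising loss on $n$ samples and outputs $\hat T$. Two models trained on independent data are then compared by the triangle inequality. Write $I(\sigma)$ for the mutual information between $X$ and $X+\sigma Z$, where $X$ is a data point and $Z$ is standard Gaussian. Write $\mmse(\sigma)$ for the least mean squared error of denoising.

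\begin{theorem}[Informal]
Let the data lie in the unit ball of $\RR^D$, for any $D$.
\begin{enumerate}
\item For every distribution and most seeds, either sampler, run down to noise level $\sigma$, amplifies small score errors by at most $\sigma^{-O(1)}\exp\big(O(\sqrt{I(\sigma)\log(1/\sigma)})\big)$.
\item Suppose that the information content of the data concentrates and $I(\sigma)\gg\log(1/\sigma)$. The two trajectories agree down to level $\sigma$ if $\log n\ge(1+\epsilon)I(\sigma)$. They are far apart, and the empirical model has memorized, if $\log n\le(1-\epsilon)I(\sigma)$.
\item In the same setting, away from jumps of the denoising error, DDPM satisfies
\[
\EE|\hat T-T|^2=2\mmse(\sigma_n)+o(1),\qquad\text{where } I(\sigma_n)=\log n .
\]
\item If the support has covering dimension $d>4$, then $|\hat T-T|=O(n^{-1/d})$ in probability for both samplers, and no estimator has a better rate. The map from distribution to output is H\"older in Wasserstein distance, in probability, with every exponent below $1/\sqrt d$.
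\end{enumerate}
\end{theorem}

The square root in the first statement drives the other three. It makes the amplification too weak to move the threshold or to change the rate. The concentration condition in the second statement covers invariant measures on group orbits and Lipschitz images of Gaussians.

\subsection{Related Work}

Intrinsic rates for the generated \emph{distribution} are known on manifolds \cite{tang,azangulov,source,fu} and under covering conditions \cite{chakraborty}. Smoothness permits rates faster than $n^{-1/d}$ in that problem. We study the map from seed to sample, on classes without smoothness.

For DDIM this map is the heat flow map of Kim and Milman \cite{km}. The closest results are the stability bounds of Chewi, Pooladian and Zhang \cite{cpz} and of Chewi, Eichinger and Pooladian \cite{cep}. They assume a uniform one-sided bound on the score Jacobian that is suitably integrable in time. Mena, Kuchibhotla and Wasserman \cite{mena} estimate rectified flow maps between regular densities. Wang, Zavatone-Veth and Pehlevan \cite{wzp} analyze same-seed consistency for linear denoisers.

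Biroli, Bonnaire, de Bortoli and M\'ezard \cite{biroli} predicted by methods of statistical physics that the empirical model collapses onto a training point at a time set by an entropy criterion; see \cite{achilli} for manifold models. Their criterion is $\log n=I(\sigma)$ in our notation. For marginal laws, this threshold is the classical theory of channel resolvability \cite{hanverdu,cuff}, whose soft covering argument we use. The new point is that the same threshold governs individual trajectories.

Our averaged identity combines the I-MMSE formula \cite{gsv} with the covariance equation of stochastic localization \cite{eldan,eam}. That equation was used for discretization bounds in \cite{benton}. The expansiveness of the deterministic flow is exploited in \cite{kp}. Klartag and Lehec \cite{kl} control synchronously coupled localization processes through integrated covariance eigenvalues, for log-concave measures.

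\paragraph{Notation}
We write $|\cdot|$ for the Euclidean norm, and $\|\cdot\|$, $\|\cdot\|_F$ for the operator and Frobenius norms. The standard Gaussian density is $\varphi$. The letter $C$ denotes a constant that may change between lines. It is absolute, except under Assumption~\ref{as:dim}, where it may depend on $d$ and $C_0$.

\section{Preliminary: Gaussian Channel and Diffusion Sampler}

\subsection{Gaussian Channel}

The data distribution $\mu$ is supported on a compact subset $\cX$ of the unit ball in $\RR^D$. Let $X\sim\mu$ and $Z\sim{\sf N}(0,I_D)$ be independent. The usual forward process has marginals $\alpha_tX+\sqrt{h_t}Z$. We divide by $\sqrt{h_t}$ and use the time $s=\log(\alpha_t/\sqrt{h_t})$. The state is then $e^sX+Z$, the noise level is $\sigma=e^{-s}$, and distances between states are measured in units of the noise.

Let $p_s$ be the density of $e^sX+Z$. The information density, the posterior and the denoiser are
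\[
\ell_s(x,y)=\log\frac{\varphi(y-e^sx)}{p_s(y)},\qquad
\pi_{s,y}(\mathrm dx)=e^{\ell_s(x,y)}\mu(\mathrm dx),\qquad
m_s(y)=\EE_{\pi}[x].
\]
Here $\EE_\pi$ integrates $x$ against $\pi_{s,y}$. We set
\[
b_s(y)=e^sm_s(y)=y+\nabla\log p_s(y),\qquad \xi=e^sx-b_s(y),\qquad A_s=\nabla b_s=\EE_\pi[\xi\xi^\top].
\]
Since $|\xi|\le2e^s$ and $\nabla A_s=\EE_\pi[\xi^{\otimes3}]$, we have the crude bounds
\begin{equation}\label{eq:crude}
|b_s|\le e^s,\qquad \|A_s\|\le e^{2s},\qquad \|A_s(y)-A_s(y')\|\le2e^{3s}|y-y'|.
\end{equation}
Finally, $I_s=\EE\,\ell_s(X,e^sX+Z)$ and $\mmse_s=\EE|X-m_s(e^sX+Z)|^2$.

\subsection{Diffusion Sampler}

We treat DDIM ($\eta=0$) and DDPM ($\eta=1$) together, in continuous time. The \emph{seed} is the path $\zeta_s\equiv Z$ if $\eta=0$, and $\zeta_s=e^{-s}W_{e^{2s}}$ for a Brownian motion $W$ if $\eta=1$. The sampler is the unique solution of
\begin{equation}\label{eq:sampler}
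Y_s=\zeta_s+(1+\eta)\int_{-\infty}^se^{-\eta(s-r)}b_r(Y_r)\ud r .
\end{equation}
Equivalently, $\mathrm dY_s=[(1+\eta)b_s(Y_s)-\eta Y_s]\ud s+\sqrt{2\eta}\ud B_s$ for a Brownian motion $B$. We use two standard facts \cite{km,eam}. First, $Y_s\sim p_s$ for all $s$. Second, if $\eta=1$, then
\begin{equation}\label{eq:planted}
Y_s=e^sT+e^{-s}W'_{e^{2s}},
\end{equation}
where $T\sim\mu$ is the output and $W'$ is a Brownian motion independent of $T$.

An \emph{estimated field} is a Borel map $\hat b_s(y)$ with $|\hat b_s|\le e^s$, chosen independently of the seed. Let $\hat Y$ be an adapted solution of \eqref{eq:sampler} with $\hat b$ in place of $b$ and the same seed. The \emph{gap} and the \emph{residual} are
\[
v_s=\hat Y_s-Y_s,\qquad \varepsilon_s=\hat b_s(\hat Y_s)-b_s(\hat Y_s).
\]
They satisfy $v_{-\infty}=0$ and
\begin{equation}\label{eq:gap}
\dot v_s=(1+\eta)\big[b_s(Y_s+v_s)-b_s(Y_s)+\varepsilon_s\big]-\eta v_s .
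\end{equation}
The empirical model takes for $\hat b$ the exact field of $\hat\mu=\frac1n\sum_{i}\delta_{X_i}$, where $X_1,\dots,X_n$ are i.i.d.\ from $\mu$. We write $\cF_s$ for the $\sigma$-field generated by $\hat b$ and the seed up to time $s$.

\section{Structure in Score Jacobian}\label{sec:structure}

By \eqref{eq:gap}, a small gap grows at a rate controlled by $\|A_s(Y_s)\|$. This section shows that the growth has a limited budget.

\subsection{Warmup: Two Points and Linear Subspace}

If $\mu$ is uniform on $\{-1,1\}$, then $A_s(0)=e^{2s}$. Uniform Lipschitz bounds therefore give an amplification of $\exp(C/\sigma^2)$. Averaging helps: the I-MMSE formula reads $\int_{-\infty}^S\EE\tr A_s(Y_s)\ud s=I_S$, which suggests an amplification of $e^{I_S}$. This is still too large. Even an error of size $n^{-1/2}$ would then require $\log n\ge 2I_S$.

For Gaussian data on a $d$-dimensional subspace, $A_s$ approaches the projection onto that subspace. Its trace is $d$ but its norm is $1$. The question is whether irregular data can put the whole trace on one direction at every scale. They cannot.

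\subsection{General Data}

Let $\cD=\partial_s+b_s\cdot\nabla$ and $\cL=\Delta+\nabla\log p_s\cdot\nabla$. The space-time generator of the sampler is $\cD+\eta\cL$, and $\int f\,\cL g\;p_s=-\int\ip{\nabla f}{\nabla g}\,p_s$. Define
\[
g_s(y)=\EE_\pi\big[\ell_s(x,y)-\tfrac12|\xi|^2\big],\qquad \psi=\ip{y-e^sx}{\xi}.
\]

\begin{lemma}[Decomposition of the expansion]\label{lem:decomp}
For every $\mu$,
\begin{gather}
(\cD+\cL)m=0,\qquad(\cD+\cL)A=2A-2A^2,\qquad \|A\|_F^2=\cD g+\cL g,\label{eq:pde}\\
\nabla g=\EE_\pi[\xi\psi],\qquad \cD g=\Var_\pi\psi-\tr A.\label{eq:gderiv}
\end{gather}
Consequently, $\int_{-\infty}^S\EE\|A_s(Y_s)\|_F^2\ud s\le I_S$.
\end{lemma}

\paragraph{Understanding the Two Terms}
The term $\cD g$ is the rate at which a trajectory gains information. The term $\cL g$ has mean zero. So the \emph{squared} eigenvalues of $A$ have the same budget as the eigenvalues. If information arrives at rate $d$, the top eigenvalue is at most $\sqrt d$ on average.

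The next lemma controls the part of a trajectory after time $S$.

\begin{lemma}[Endpoint]\label{lem:end}
For both samplers, $T=T_\mu=\lim_{s\to\infty}m_s(Y_s)$ exists in $L^2$, has law $\mu$, and satisfies $\EE|T-m_S(Y_S)|^2\le\mmse_S$. If $\hat Y$ is the exact sampler of another distribution $\nu$ on the unit ball and $X'\sim\nu$, then
\begin{equation}\label{eq:end}
\EE|T_\nu-m_S(\hat Y_S)|^2\le2\,\EE|X'-m_S(e^SX'+Z)|^2 .
\end{equation}
\end{lemma}

For $\nu=\hat\mu$ we write $\hat T=T_{\hat\mu}$. The right side of \eqref{eq:end} then averages over the data to $2\mmse_S$. Both lemmas are proved in Appendix~\ref{app:structure}.

\section{Amplification of Score Error}\label{sec:amp}

\begin{theorem}[Square-root law]\label{thm:amp}
Let $\mu$ be any distribution on the unit ball. Let $S\ge1$, $\delta\in(0,1)$ and
\[
\Lambda=\sqrt{S(I_S+S)/\delta}.
\]
For either sampler, there is a set of seeds of probability at least $1-\delta$ on which the following holds for every estimated field. If $\cE=\int_{-\infty}^S|\varepsilon_s|\ud s\le e^{-8\Lambda}$, then
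\[
\sup_{s\le S}|\hat Y_s-Y_s|\le e^{5\Lambda}\,\cE .
\]
\end{theorem}

For DDPM, the residual can be replaced by the score matching loss. The result then applies to any network, with no condition on its derivatives.

\begin{corollary}\label{cor:net}
Let $\eta=1$ and fix $\hat b$. Suppose that $\int_{-\infty}^S\EE|\hat b_s(Y_s)-b_s(Y_s)|^2\ud s\le\epsilon^2$ with $0<\epsilon\le e^{-C\Lambda}$. Then with probability at least $1-3\delta$,
\[
\sup_{s\le S}|\hat Y_s-Y_s|\le e^{C\Lambda}\epsilon\sqrt{\log(1/\epsilon)} .
\]
\end{corollary}

The proofs for this section are in Appendix~\ref{app:amp}.

\subsection{Multiscale Analysis under Intrinsic Dimension}

Theorem~\ref{thm:amp} suffices when $I_S$ is much larger than $S$. When the dimension is fixed and $S\to\infty$, we need the right constant in the exponent, on every range of scales.

\begin{assumption}[Data domain]\label{as:dim}
There are $d\ge1$ and $C_0$ such that:
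(a) for $r\le1$, the support $\cX$ is covered by $C_0r^{-d}$ sets of diameter at most $r$;
(b) for $r>0$, every subset of $\cX$ of diameter at most $2r$ is covered by $C_0$ sets of diameter at most $r$.
\end{assumption}

Part (a) sets the exponents, and part (b) affects only constants. Every subset of $\RR^D$ satisfies (b) for some $C_0$. A compact $d$-dimensional manifold satisfies both, with $C_0$ depending only on $d$, its reach and its volume. Corners, self-intersections and fractals are allowed, and $\mu$ need not have a density.

\begin{lemma}[Localization]\label{lem:local}
Suppose Assumption~\ref{as:dim} holds. For each integer $j\ge0$ there are random variables $\iota_j\ge0$ and $H_j\ge1$, with $\EE e^{\iota_j}\le C_0e^{dj}$ and $\EE H_j^q\le C_q$ for all $q$, such that
\[
\sup_{x\in\cX}\ell_s(x,y)\le\iota_j+H_j,\qquad \EE_{\pi_{s,y}}\big(1+|\xi|^2+|\ell_s-\iota_j|\big)^4\le H_j
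\]
for all $s\in[j,j+1]$ and $|y-Y_s|\le1$. Moreover, for each $s\ge0$ there is $H=H(X,Z)$ with $\EE H^2\le C$ and
\begin{equation}\label{eq:shift}
|b_s(e^sX+Z+h)-e^sX|\le H+C|h|\qquad\text{for all }h\in\RR^D .
\end{equation}
\end{lemma}

The variable $\iota_j$ is the information gained by time $j$. Fix an integer $S\ge0$ and set
\[
\kappa=\sqrt d,\qquad G_j=\exp\Big(\frac{\iota_j}{2\kappa}+\frac{\kappa j}2\Big),\qquad \omega_j=(1+S-j)^{4/5}.
\]
From now on, $M$ denotes a random variable with $M\ge1$ and $\EE M\le C$. It may change between lines, but it does not depend on $j$ or $l$.

\begin{lemma}[Pathwise budget]\label{lem:lln}
Suppose Assumption~\ref{as:dim} holds. For either sampler and all integers $0\le j\le l\le S$,
\[
\int_j^l\|A_s(Y_s)\|_F^2\ud s\le\iota_l-\iota_j+M\omega_j .
\]
\end{lemma}

\begin{theorem}[Multiscale stability]\label{thm:multi}
Suppose Assumption~\ref{as:dim} holds, and consider either sampler and any estimated field. Let $\cE_0=\int_{-\infty}^0|\varepsilon_s|\ud s$ and $\cE_{j}=\int_{j-1}^{j}|\varepsilon_s|\mathbf 1\{|v_s|\le1\}\ud s$ for $j\ge1$. There is an $M$ such that
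\[
\sum_{j=0}^Se^{M\omega_j}\,\frac{\cE_j}{G_j}\le e^{-\kappa S}\qquad\text{implies}\qquad|v_S|\le1 .
\]
\end{theorem}

\subsection{Proof Sketch of Theorem~\ref{thm:multi}}

\noindent$\bullet$ {\bf Step 1. A law of large numbers without noise.} Lemma~\ref{lem:lln} requires $\cL g$ to average out along a single trajectory. DDIM has no fresh randomness, so no martingale is available. Instead, any function of the past becomes flat in the directions that the flow expands, and $\nabla g$ lies in those directions. Integration by parts then gives decay of correlations.

\noindent$\bullet$ {\bf Step 2. Linear amplification.} Since $\|A\|\le\|A\|_F^2/(2\kappa)+\kappa/2$, the linearized DDIM flow from time $j$ to time $l$ amplifies by about $G_l/G_j$ at most. DDPM has twice the drift. We recover the factor of two by tracking the rotation of the error direction.

\noindent$\bullet$ {\bf Step 3. Nonlinear terms.} Lemma~\ref{lem:local} bounds $\nabla A$ near the trajectory, and an induction over scales absorbs the quadratic remainder.

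\section{Sample Complexity of Seed-by-Seed Generation}\label{sec:stat}

The proofs for this section are in Appendix~\ref{app:stat}.

\subsection{Information Threshold}

Fix $S\ge1$ and write $I=I_S$. The information content of a point is $K(x)={\rm KL}\big({\sf N}(e^Sx,I_D)\,\|\,p_S\big)$, so that $\EE K(X)=I$. A single threshold can exist only if typical points carry similar amounts of information.

\begin{assumption}[Data distribution]\label{as:conc}
There is $V\ge I$ such that $\log\EE e^{\theta K(X)}\le\theta I+\theta^2V$ for $0\le\theta\le I/V$.
\end{assumption}

\begin{proposition}\label{prop:examples}
Assumption~\ref{as:conc} holds with $V=I$ if $\mu$ is the invariant measure on an orbit of a compact group of isometries. It holds with $V=I\max\{1,2L^2e^{2S}\}$ if $\mu$ is the image of a standard Gaussian, of any dimension, under an $L$-Lipschitz map.
\end{proposition}

The first class contains spheres, Grassmannians, unit rank-one tensors and binary linear codes. The second contains data produced by a Lipschitz network, which need not be injective or have an image of positive reach.

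\begin{theorem}[Sharp threshold]\label{thm:threshold}
Suppose Assumption~\ref{as:conc} holds with $I>0$. Let $\delta\in(0,1)$ and
\[
C\delta^{-1}\sqrt V\,\big(S(I+S)\big)^{1/4}\le u\le I .
\]
For the empirical model and either sampler, the following hold with probability at least $1-2\delta$ over the data and the seed.
\begin{enumerate}
\item[(i)] If $\log n\ge I+u$, then $\sup_{s\le S}|\hat Y_s-Y_s|\le\exp\big(-S-u^2/(128V)\big)$.
\item[(ii)] If $\log n\le I-u$, then $|\hat Y_S-Y_S|\ge u/(20\sqrt V)$. Also, the posterior of $\hat\mu$ at $(S,\hat Y_S)$ gives mass at least $1-e^{-u/2}$ to one training point.
\end{enumerate}
\end{theorem}

\paragraph{Width of the Transition}
If $V=O(I)$ and $S=o(I)$, the window has width $O(I^{3/4}S^{1/4})=o(I)$. The gap tends to zero on one side of it and to infinity on the other. The sample complexity is therefore $\exp((1+o(1))I)$ for each such distribution, not only in the worst case.

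The threshold also determines the error of the final output, without early stopping.

\begin{theorem}[Exact same-seed error]\label{thm:exact}
Let $n\to\infty$, with $\mu$ and $D$ allowed to depend on $n$. Fix $\epsilon\in(0,1/2)$. Suppose that $1\le S_-<S_+=o(\log n)$ satisfy $I_{S_\pm}=(1\pm\epsilon)\log n$, and that Assumption~\ref{as:conc} holds at $S_\pm$ with $V=O(\log n)$. Then for DDPM,
\[
\Big|\,\EE|\hat T-T|^2-2\mmse_{S_+}\Big|\le5\sqrt{\mmse_{S_-}-\mmse_{S_+}}+o(1).
\]
For DDIM, $\EE|\hat T-T|^2\le6\mmse_{S_-}+o(1)$.
\end{theorem}

Unless the limiting denoising error jumps at the threshold, the square root vanishes as $\epsilon\to0$. For example, take the uniform law on the unit sphere of a $d$-dimensional subspace, with $\log n\asymp d$. The Gaussian formulas $I_s\sim\frac d2\log(1+e^{2s}/d)$ and $\mmse_s\sim(1+e^{2s}/d)^{-1}$ hold in this limit. So DDPM has $\EE|\hat T-T|^2=2n^{-2/d}+o(1)$.

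\subsection{Rates under Intrinsic Dimension}

The next result does not use Assumption~\ref{as:conc}.

\begin{theorem}[Rate and stability]\label{thm:rate}
Suppose Assumption~\ref{as:dim} holds. For either sampler and any $\delta\in(0,1)$, each of the following holds with probability at least $1-\delta$.
\begin{enumerate}
\item[(i)] If $d>4$, then $|\hat T-T|\le e^{C\delta^{-5}}\,n^{-1/d}$.
\item[(ii)] If $d\le4$ and $0<\gamma<1/(2\sqrt d)$, then $|\hat T-T|\le C_{\delta,\gamma}\,n^{-\gamma}$.
\item[(iii)] If $d\ge4$, $0<\gamma<1/\sqrt d$, and $\nu$ is any fixed distribution on the unit ball, then $|T_\nu-T_\mu|\le C_{\delta,\gamma}\,W_2(\mu,\nu)^\gamma$.
\end{enumerate}
\end{theorem}

\begin{proposition}[Lower bound]\label{prop:lower}
For each integer $d\ge1$ there is $c_d>0$ with the following property. For any estimator $\tilde T$ that is a function of the $n$ samples and the seed, some $\mu$ on $[0,d^{-1/2}]^d$ has $\PP(|\tilde T-T_\mu|>c_dn^{-1/d})\ge1/2$.
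\end{proposition}

\paragraph{Dependence on Dimension}
At noise level $\sigma$, the sampling error of the field is about $n^{-1/2}\sigma^{-d/2}$, while old errors grow at most like $\sigma^{-\sqrt d}$. When $d>4$, new errors outgrow old ones. The trajectories then stay together until $\sigma$ reaches the spacing of the training points.

\paragraph{Role of Curvature}
The exponent needs no curvature bound and no manifold. For manifold data, the reach enters only through $C_0$, and the ambient dimension does not enter.

\section{Conclusion}

The squared score Jacobian along a sampler is paid for by mutual information. As a result, a diffusion model becomes reproducible seed by seed at the same exponential sample size at which its noisy distribution becomes accurate. On data of dimension $d>4$ it learns each sample at the minimax rate.

Several questions remain open here. We do not show that the exponent $\sqrt d$ is attained for large $d$, or that the window in Theorem~\ref{thm:threshold} is the narrowest possible. Theorem~\ref{thm:rate} holds in probability, with a large dependence on $\delta$, and we have no matching lower bound for $d<4$. We also do not treat time discretization or the optimization of networks.

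\appendix

\section{Proofs in Section~\ref{sec:structure}}\label{app:structure}

All functions below are smooth. They and their derivatives grow at most polynomially in $y$, locally uniformly in $s$. This justifies each integration by parts against $p_s$.

\subsection{Proof of Lemma~\ref{lem:decomp}}

Let $\Phi_s(y)=\log\int\exp(e^s\ip xy-e^{2s}|x|^2/2)\,\mu(\mathrm dx)$ and $a=\tr A$. Then $p_s=\varphi e^{\Phi_s}$ and $b=\nabla\Phi$. Direct differentiation gives
\[
\partial_s\Phi=\ip by-|b|^2-\Delta\Phi .
\]
Put $\mathcal G=\cD+\cL=\partial_s+(2b-y)\cdot\nabla+\Delta$. The last equation and its first two derivatives in $y$ read
\[
\mathcal G\Phi=|b|^2,\qquad\mathcal Gb=b,\qquad\mathcal GA=2A-2A^2 .
\]
In particular $\mathcal Gm=0$. By the product rule, $\mathcal G\ip by=2|b|^2+2a$ and $\mathcal G(|b|^2/2)=|b|^2+\|A\|_F^2$. Since
\[
g=\ip by-|b|^2/2-\Phi-a,
\]
we obtain $\mathcal Gg=\|A\|_F^2$. The same formula gives $\nabla g=A(y-b)-\EE_\pi[\xi|\xi|^2]=\EE_\pi[\xi\psi]$.

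For fixed $x$ we have $\cD(y-e^sx)=-\xi$. Hence $\cD\ell=\psi-\EE_\pi\psi$, and $\cD\,\EE_\pi F=\EE_\pi\cD F+\Cov_\pi(F,\psi)$ for smooth $F$. Take $F=\ell-|\xi|^2/2$. Then $F-\psi$ does not depend on $x$. Neither does $\cD\xi-\xi$, so $\EE_\pi\cD F=-a$. This proves \eqref{eq:gderiv}.

Finally, $\EE\cL g_s(Y_s)=0$, so $\frac{\mathrm d}{\mathrm ds}\EE g_s(Y_s)=\EE\|A_s(Y_s)\|_F^2$. Also $\EE g_s(Y_s)=I_s-\frac12\EE\tr A_s(Y_s)$, which is at most $I_s$ and tends to $0$ as $s\to-\infty$. \qed

\subsection{Proof of Lemma~\ref{lem:end}}

Write $T_s=m_s(Y_s)$. We claim that $\EE\ip{T_s}{T_S}\ge\EE|T_S|^2$ for $s\ge S$. If $\eta=1$, then $T_s$ is a bounded martingale by \eqref{eq:pde}, and equality holds.

Let $\eta=0$ and $J_s=\partial Y_s/\partial Y_S$. Since $\dot J_s=A_sJ_s$ and $A_s\succeq0$, we have $\|J_s^{-1}\|\le1$. Thus $\chi(s)=\EE\tr\big(A_S(I_D-J_s^{-1})\big)$ is nonnegative, and $\chi(S)=0$. As a function of $Y_s$, the vector $T_S$ has Jacobian $e^{-S}A_SJ_s^{-1}$. Using $\cD m=-\cL m$ and integrating by parts,
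\[
\frac{\mathrm d}{\mathrm ds}\EE\ip{T_s}{T_S}=e^{-s-S}\,\EE\tr(A_SJ_s^{-1}A_s)=e^{-s-S}\chi'(s).
\]
The claim follows because $\int_S^se^{-r}\chi'(r)\ud r=e^{-s}\chi(s)+\int_S^se^{-r}\chi(r)\ud r\ge0$.

Therefore $\EE|T_s-T_S|^2\le\EE|T_s|^2-\EE|T_S|^2=\mmse_S-\mmse_s$. As $\mmse_s\le De^{-2s}$, the limit $T$ exists, has law $\mu$, and obeys the stated bound.

Let $m^\nu$ and $\mmse^\nu$ refer to $\nu$. By the first part, the left side of \eqref{eq:end} is at most $2\mmse_S^\nu+2\EE|(m^\nu_S-m_S)(\hat Y_S)|^2$. This equals the right side by orthogonality of conditional expectation. \qed

\section{Proofs in Section~\ref{sec:amp}}\label{app:amp}

\subsection{Proofs of Theorem~\ref{thm:amp} and Corollary~\ref{cor:net}}

Note that $\Lambda\ge S\ge1$ and $e^\Lambda\ge1/\delta$. By Lemma~\ref{lem:decomp} and Markov's inequality, $\int_0^S\|A_s(Y_s)\|_F^2\ud s\le I_S/\delta$ with probability at least $1-\delta$. On this event, Cauchy--Schwarz and \eqref{eq:crude} give $\int_{-\infty}^S\|A_s(Y_s)\|\ud s\le\frac12+\Lambda$. By \eqref{eq:gap} and \eqref{eq:crude},
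\[
\frac{\mathrm d}{\mathrm ds}|v_s|\le2\big(\|A_s(Y_s)\|+e^{3s}|v_s|\big)|v_s|+2|\varepsilon_s| .
\]
As long as $|v|\le e^{-3S}$, Gr\"onwall's inequality gives $|v_s|\le2e^{1+2\Lambda+2/3}\cE\le\frac34e^{5\Lambda}\cE$. This is less than $e^{-3S}$ when $\cE\le e^{-8\Lambda}$. So the bound holds up to time $S$, which proves the theorem.

For the corollary, set $F(y)=\int_{-\infty}^S|\hat b_s(y_s)-b_s(y_s)|\ud s$ for a path $y$, so that $\cE=F(\hat Y)$. Splitting the integral at $s=\log\epsilon$ gives
\[
\EE F(Y)\le2\epsilon+\epsilon\sqrt{S+\log(1/\epsilon)}\le4\epsilon\sqrt{\log(1/\epsilon)} .
\]
In the time $e^{2s}$, the processes $e^sY_s$ and $e^s\hat Y_s$ are Brownian motions with bounded drifts. By Girsanov's theorem, the relative entropy of the first path law with respect to the second, up to time $S$, is at most $\epsilon^2$. By Pinsker's inequality, their total variation distance is at most $\epsilon\le\delta$. Hence $\cE\le4\delta^{-1}\epsilon\sqrt{\log(1/\epsilon)}$ with probability at least $1-2\delta$. Now apply the theorem. \qed

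\subsection{Proof of Lemma~\ref{lem:local}}

Fix $j$ and $X\sim\mu$. Let $\rho=e^j|x-X|$, and define
\[
\iota=-\log\mu\{\rho\le1\},\qquad
\Theta=e^{\iota}\!\int e^{-\rho^2/8}\ud\mu,\qquad
\Gamma(z)=\sup_{x\in\cX}\big\{e^{j+1}|\ip z{x-X}|-\rho^2/8\big\}.
\]

\noindent$\bullet$ {\bf Moments.} Partition $\cX$ into cells of diameter at most $e^{-j}$. Then $e^{-\iota}$ is at least the mass of the cell of $X$. So Assumption~\ref{as:dim}(a) gives $\EE e^\iota\le C_0e^{dj}$. Using instead the Voronoi cells $U$ of a maximal $e^{-j}/2$-separated set,
\[
\EE\Theta\le\int\sum_U\exp\big(-e^{2j}{\rm dist}(x,U)^2/8\big)\,\mu(\mathrm dx)\le C .
\]
The last step holds because, by Assumption~\ref{as:dim}(b), at most $C(1+R)^C$ cells lie within distance $Re^{-j}$ of $x$.

Let $Z$ be independent of $X$ and put $N_k=\sup_{\rho\le2^k}e^{j+2}|\ip Z{x-X}|$. Assumption~\ref{as:dim}(b), Dudley's entropy bound and Gaussian concentration give $\|N_k\|_{L^q}\le C_q2^k$. Moreover,
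\[
0\le\Gamma(Z)\le\Gamma(eZ)\le N_0+\sum_{k\ge1}(N_k-4^k/32)_+\le N_0+C\sum_{k\ge1}16^{-k}N_k^3 .
\]
So all moments of $\Gamma(eZ)$ and of $\log_+\Theta$ are bounded.

\noindent$\bullet$ {\bf Posterior bounds.} Let $s\in[j,j+1]$, $y=e^sX+z+h$ and $Q=1+\Gamma(z)+\log_+\Theta+|h|^2$. We have $e^s|\ip{z+h}{x-X}|\le CQ+\rho^2/4$ on $\cX$. Hence
\[
e^{-CQ-4\rho^2}\le\frac{\varphi(y-e^sx)}{\varphi(y-e^sX)}\le e^{CQ-\rho^2/4}.
\]
The $\mu$-integral of this ratio lies between $e^{-\iota-CQ}$ and $e^{-\iota+CQ}$. Dividing by it gives
\[
-CQ-4\rho^2\le\ell_s(x,y)-\iota\le CQ-\rho^2/4 .
\]
Therefore $\EE_\pi e^{\rho^2/8}\le e^{CQ}$, and $\EE_\pi\rho^8\le CQ^4$. Since $|\xi|\le e(\rho+\EE_\pi\rho)$, we conclude that
\begin{equation}\label{eq:post}
\EE_\pi(1+|\xi|^2+|\ell_s-\iota|)^4\le CQ^4,\qquad|b_s(y)-e^sX|\le C\sqrt Q .
\end{equation}
Taking $z=Z$ proves \eqref{eq:shift}.

\noindent$\bullet$ {\bf Along the trajectory.} If $\eta=1$, use \eqref{eq:planted} with $X=T$ and $z=e^{-s}W'_{e^{2s}}$. Then $\Gamma(z)\le\Gamma(e^{-j}W'_{e^{2s}})$. Given $X$, the right side is a nonnegative submartingale, because $\Gamma$ is convex. Doob's inequality bounds the moments of its supremum over $[j,j+1]$ by those of $\Gamma(eZ)$.

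If $\eta=0$, draw $X$ from $\pi_{j,Y_j}$. Then $z=Y_j-e^jX$ is standard Gaussian and independent of $X$. Put $h_s=Y_s-e^sX-z$. We have $h_j=0$ and $\dot h_s=b_s(Y_s)-e^sX$. By \eqref{eq:post} and Gr\"onwall's inequality, $|h_s|^2\le C(1+\Gamma(z)+\log_+\Theta)$ on $[j,j+1]$.

In both cases, the supremum of $Q$ over $s\in[j,j+1]$ and $|y-Y_s|\le1$ has bounded moments. Take $H_j=C\sup Q^4$ and $\iota_j=\iota$. \qed

\subsection{Proof of Lemma~\ref{lem:lln}}

Either of the following conditions implies that $|U_j|\le M\omega_j$ for all $0\le j\le S$.
\begin{enumerate}
\item[(N1)] $\EE U_j^4\le C(1+S-j)^2$ for all $j$.
\item[(N2)] $U_S=0$, and $\EE(U_j-U_l)^2\le C|j-l|^{3/2}$ for all $j,l$.
\end{enumerate}
Under (N1), $\EE\max_j(U_j/\omega_j)^4\le C\sum_{k\ge1}k^{2-16/5}\le C$. Under (N2), split $[j,S]$ into dyadic blocks, with at most one of each length. This gives
\[
\Big\|\max_{S-j\le2^k}|U_j|\Big\|_{L^2}\le C\sum_{i=0}^{k}2^{(k-i)/2}2^{3i/4}\le C2^{3k/4}.
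\]
We divide by $2^{4k/5}$ and sum over $k$.

By Lemma~\ref{lem:local}, $|g_j(Y_j)-\iota_j|\le H_j$, and $H_j\le M\omega_j$ by (N1). So it suffices to verify (N2) for
\[
U_j=\int_j^S\|A_s(Y_s)\|_F^2\ud s-g_S(Y_S)+g_j(Y_j).
\]
Note that $\psi=\ell-\EE_\pi\ell-\frac12|\xi|^2-\frac12\tr A$. By Lemma~\ref{lem:local}, $\EE_\pi\psi^4$ and $\EE_\pi|\xi|^8$, evaluated at $(s,Y_s)$, have bounded moments of all orders.

If $\eta=1$, It\^o's formula and \eqref{eq:pde} give $U_j=-\sqrt2\int_j^S\ip{\nabla g_s(Y_s)}{\mathrm dB_s}$. By \eqref{eq:gderiv}, $\EE|\nabla g_s(Y_s)|^2\le C$, and (N2) follows.

If $\eta=0$, then $U_j=\int_j^SR_s(Y_s)\ud s$, where
\[
R=\cL g=\|A\|_F^2+\tr A-\Var_\pi\psi .
\]
For a unit vector $w$, we have
\[
\partial_w\EE_\pi F=\EE_\pi[\partial_wF+F\ip w\xi],\qquad
\partial_w\xi=-Aw,\qquad
\partial_w\psi=\ip w{\xi+A\xi-A(y-b)},
\]
and $A(y-b)=\EE_\pi[\xi(\psi+|\xi|^2)]$. So $|\nabla R|$ is bounded by a polynomial in $\EE_\pi\psi^4$ and $\EE_\pi|\xi|^8$. Hence $\EE|\nabla R_r(Y_r)|^2\le C$.

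Fix $r\ge0$. For $s\ge r$, regard $R_r(Y_r)$ as a function of $Y_s$. Its gradient is $w_s=(\partial Y_s/\partial Y_r)^{-\top}\nabla R_r(Y_r)$, which solves $\dot w_s=-A_sw_s$. Therefore
\begin{equation}\label{eq:dissip}
\int_r^\infty\ip{w_s}{A_sw_s}\ud s\le\tfrac12|\nabla R_r(Y_r)|^2 .
\end{equation}
Integration by parts at time $s$, followed by \eqref{eq:gderiv} and Cauchy--Schwarz, gives
\[
\big|\EE R_r(Y_r)R_s(Y_s)\big|=\big|\EE\ip{w_s}{\nabla g_s(Y_s)}\big|
\le\EE\sqrt{\ip{w_s}{A_sw_s}\Var_\pi\psi}
\le C\big(\EE\ip{w_s}{A_sw_s}\big)^{1/2}.
\]
By \eqref{eq:dissip}, the integral of this bound over $s\in[r,l]$ is at most $C\sqrt{l-r}$. Integrating over $r\in[j,l]$ proves (N2). \qed

\subsection{Proof of Theorem~\ref{thm:multi}}

Let $J_{j,l}$ be the propagator from time $j$ to time $l$ of $\dot w=((1+\eta)A_s(Y_s)-\eta)w$. Put $w_0=v_0$ and $w_j=v_j-J_{j-1,j}v_{j-1}$. Then $w_j$ is $\cF_j$-measurable and $v_l=\sum_{j\le l}J_{j,l}w_j$.

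\subsubsection{Linear Amplification}

We show that
\begin{equation}\label{eq:linear}
|J_{j,l}w_j|\le e^{M\omega_j}\frac{G_l}{G_j}|w_j|\qquad\text{for }0\le j\le l\le S .
\end{equation}
Write $F=\|A_s(Y_s)\|$. If $\eta=0$, the claim follows from $F\le F^2/(2\kappa)+\kappa/2$ and Lemma~\ref{lem:lln}.

Let $\eta=1$ and $w_j\ne0$. Put $\theta_s=J_{j,s}w_j/|J_{j,s}w_j|$, $\alpha=\ip\theta{A\theta}$ and $z=2\alpha-1$. Then
\[
\frac{\mathrm d}{\mathrm ds}\log|J_{j,s}w_j|=z,\qquad\dot\theta=2(A\theta-\alpha\theta).
\]
By It\^o's formula, \eqref{eq:pde} and the inequality $|A\theta|^2\le\alpha F$,
\[
\mathrm d\alpha=(2\alpha+2|A\theta|^2-4\alpha^2)\ud s+\mathrm dN\le-(z+1)(z-F)\ud s+\mathrm dN .
\]
Here $N$ is a martingale started from $0$ at time $j$, whose integrand has norm at most $\sqrt2\,\EE_\pi|\xi|^3$. The Burkholder--Davis--Gundy inequality and Lemma~\ref{lem:local} give $\EE\sup_{s\le S}N_s^4\le C(S-j)^2$. Since $\alpha\ge0$, condition (N1) yields
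\[
\int_j^l(z+1)(z-F)\ud s\le H_j+\sup_{s\le S}|N_s|\le M\omega_j .
\]
Finally, for all real $z$ and $F$,
\[
z\le\frac{F^2}{2\kappa}+\frac\kappa2+\frac{(z+1)(z-F)}{\kappa+1}.
\]
Indeed, with $z=\kappa+p$ and $F=\kappa+q$, the right side minus the left is $\frac{q^2}{2\kappa}+\frac{p(p-q)}{\kappa+1}$, and $p(p-q)\ge-q^2/4$. Integrating and applying Lemma~\ref{lem:lln} proves \eqref{eq:linear}.

\subsubsection{Nonlinear Terms}

The left side in Lemma~\ref{lem:lln} is nonnegative, and $(\iota_j-dj)_+$ satisfies (N1). Hence
\begin{equation}\label{eq:iota}
\iota_{j-1}\le\iota_j+M\omega_j,\qquad\iota_j\le dj+M\omega_j .
\end{equation}
We can therefore choose $M_0$, with $\EE M_0\le C$, so that the nonincreasing sequence $L_j=e^{M_0\omega_j}$ dominates the exponential factor in \eqref{eq:linear} and satisfies
\[
G_j\le L_je^{\kappa j},\qquad G_{j-1}\le L_jG_j,\qquad e^{10H_{j-1}}\le L_j,\qquad8(1+S-j)\le L_j .
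\]

By \eqref{eq:crude} and Gr\"onwall's inequality, $|v_0|\le2e\,\cE_0\le L_0\cE_0$. Consider the interval $[j-1,j]$ and write $H=H_{j-1}$. While $|v|\le1$, Lemma~\ref{lem:local} gives
\[
|b(Y+v)-b(Y)|\le H|v|,\qquad|b(Y+v)-b(Y)-A(Y)v|\le H|v|^2 .
\]
Suppose that $L_j(|v_{j-1}|+\cE_j)\le1$. Gr\"onwall's inequality then gives $|v_s|\le e^{2H}(|v_{j-1}|+2\cE_j)<1$ on the whole interval. By variation of constants,
\begin{equation}\label{eq:onestep}
|w_j|\le2e^{2H}\Big(\cE_j+H\sup_{[j-1,j]}|v|^2\Big)\le L_j\big(\cE_j+|v_{j-1}|^2\big).
\end{equation}

Take $M=7M_0$ in the statement, and set $P_l=\sum_{j\le l}L_j^2\cE_j/G_j$. The hypothesis gives
\begin{equation}\label{eq:small}
\sum_{l=0}^SL_l^3G_lP_l\le\sum_{j=0}^S\frac{L_j^2\cE_j}{G_j}\,(1+S-j)L_j^4e^{\kappa S}\le\frac18 .
\end{equation}
We prove by induction that $|v_l|\le2G_lP_l$. This holds for $l=0$. Suppose it holds for all indices below $l$. For $1\le j\le l$, inequality \eqref{eq:small} gives
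\[
L_j(|v_{j-1}|+\cE_j)\le2L_{j-1}G_{j-1}P_{j-1}+G_jP_j\le1,
\]
so \eqref{eq:onestep} applies. By \eqref{eq:linear} and \eqref{eq:small},
\[
\frac{|v_l|}{G_l}\le P_l+\sum_{j=1}^lL_j^3\frac{|v_{j-1}|^2}{G_{j-1}}
\le P_l+4P_l\sum_{j=0}^{l-1}L_j^3G_jP_j\le2P_l .
\]
This closes the induction, and $|v_S|\le2G_SP_S\le1/4$. \qed

\section{Proofs in Section~\ref{sec:stat}}\label{app:stat}

Given the data, $\hat Y_s$ has density $\hat p_s(y)=\frac1n\sum_i\varphi(y-e^sX_i)$. We use the identity
\begin{equation}\label{eq:iid}
\hat p_s(y)\big(\hat b_s(y)-b_s(y)\big)=p_s(y)\cdot\frac1n\sum_{i=1}^ne^{\ell_s(X_i,y)}\big(e^sX_i-b_s(y)\big).
\end{equation}
For fixed $y$, the summands are i.i.d.\ with mean $\EE_\pi\xi=0$.

\subsection{Tails of the Information Density and Proof of Proposition~\ref{prop:examples}}

For fixed $x$ and $s$, let $F(z)=\ell_s(x,e^sx+z)$. Since $\nabla F=e^sx-b_s$ and $\nabla^2F=-A_s$, the function $F$ is Lipschitz and concave. Also $\EE e^{-F(Z)}=\int p_s=1$.

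\begin{lemma}\label{lem:tail}
Under Assumption~\ref{as:conc}, for $s\le S$ and $0<\theta\le I/(2V)$,
\[
\log\EE\exp\big(\theta\,\ell_s(X,e^sX+Z)\big)\le\theta I+4\theta^2V .
\]
\end{lemma}

\begin{proof}
We use the Bou\'e--Dupuis formula \cite{bd,ustunel}. For Lipschitz $f$,
\[
\log\EE e^{f(Z)}=\sup_U\EE\Big[f(B_1+U_1)-\tfrac12\|U\|^2\Big],\qquad\|U\|^2=\int_0^1|\dot U_t|^2\ud t ,
\]
where $U$ ranges over adapted drifts with $U_0=0$ and $\EE\|U\|^2<\infty$. Applied to $f=-F$, it gives $-\theta^2\,\EE F(B_1-U_1/\theta)\le\frac12\EE\|U\|^2$. By concavity,
\[
F(B_1+U_1)\le(1+\theta)F(B_1)-\theta F(B_1-U_1/\theta).
\]
Applying the formula to $f=\theta F$ now yields $\log\EE e^{\theta F(Z)}\le\theta(1+\theta)\EE F(Z)$. The data processing inequality gives $\EE F(Z)\le K(x)$. Finally, average over $x$ and use Assumption~\ref{as:conc} at $\theta(1+\theta)\le\frac32\theta\le I/V$.
\end{proof}

\begin{proof}[Proof of Proposition~\ref{prop:examples}]
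On an orbit, $K$ is constant. For the second claim take $s=S$ and $c=\EE\nabla F(Z)$. A Gaussian shift, Jensen's inequality and concavity give
\[
0=\log\EE e^{-F(Z)}\ge-\EE F(Z-c)-|c|^2/2\ge-K(x)+|c|^2/2 .
\]
Also $\nabla K(x)=-e^S\,\EE\nabla\log p_S(e^Sx+Z)=e^Sc$. Hence $K(X)$, as a function of the latent Gaussian, satisfies $|\nabla K|^2\le2\beta K$ with $\beta=L^2e^{2S}$.

We follow the Herbst argument of \cite{ams}. For $\Psi(\theta)=\log\EE e^{\theta K(X)}$, the Gaussian logarithmic Sobolev inequality gives $(\Psi/\theta)'\le\beta\Psi'$. Thus $\Psi(\theta)\le\theta I/(1-\beta\theta)\le\theta I+2\beta I\theta^2$ for $\theta\le1/(2\beta)$.
\end{proof}

\subsection{Proof of Theorem~\ref{thm:threshold}}

\subsubsection{Above the Threshold}

Lemma~\ref{lem:tail} with $\theta=u/(16V)$ gives $\PP(\ell_s>I+u/2)\le e^{-u^2/(64V)}$ for $s\le S$. Split each summand in \eqref{eq:iid} according to whether $\ell_s\le I+u/2$, and center both parts. The average of the first parts has $L^2$ norm at most $2e^s(e^{I+u/2}/n)^{1/2}$. The average of the second parts has $L^1$ norm at most $4e^s\pi_{s,y}(\ell_s>I+u/2)$. Integrating over $y$ and using $u\le V$,
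\[
\EE|\varepsilon_s|\le2e^s\big(e^{-u/4}+2e^{-u^2/(64V)}\big)\le6e^{s-u^2/(64V)} .
\]
So $\cE\le\exp(4\Lambda-u^2/(64V))$ with probability at least $1-\delta$. For $C$ large, the condition on $u$ implies $u^2/(128V)\ge10\Lambda$. Theorem~\ref{thm:amp} now gives (i).

\subsubsection{Below the Threshold}

Write $\ell=\ell_S$. The condition on $u$ implies $1\le\sqrt V\le I$ and $u\ge C/\delta$. Draw an index $i$ from the empirical posterior at $\hat Y_S$. Then $(X_i,\hat Y_S)$ has the law of $(X,e^SX+Z)$, and the other training points are independent of this pair.

Lemma~\ref{lem:tail} with $\theta=1/(2\sqrt V)$ and the inequality $t_+\le e^{\theta t-1}/\theta$ give $\EE(I-\ell)_+=\EE(\ell-I)_+\le2\sqrt V$. So outside an event of probability $8\sqrt V/u$,
\begin{equation}\label{eq:high}
\ell(X_i,\hat Y_S)\ge I-u/4 .
\end{equation}
Recall that $\int e^{\ell(x,y)}\mu(\mathrm dx)=1$, and that $Y_S$ is independent of the data. By Markov's inequality, outside an event of probability $2e^{-u/4}$,
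\begin{equation}\label{eq:low}
\sum_{k\ne i}e^{\ell(X_k,\hat Y_S)}\le e^{I-3u/4},\qquad\sum_{k=1}^ne^{\ell(X_k,Y_S)}\le e^{I-3u/4}.
\end{equation}
The first bound and \eqref{eq:high} prove the claim about the posterior.

For the separation, draw $X'$ from $\pi_{S,\hat Y_S}$ and put $\rho=e^S|X'-X_i|$. Write $\ell_1=\ell(X_i,\hat Y_S)$ and $\ell_2=\ell(X',\hat Y_S)$, which have the same law. The Hellinger affinity of two standard Gaussians at distance $\rho$ is $e^{-\rho^2/8}$. So $U=\rho^2/8-(\ell_1+\ell_2)/2$ satisfies $\EE e^U=1$. For $\theta=u/(12V)$, Cauchy--Schwarz and Lemma~\ref{lem:tail} give
\[
\EE e^{\theta\rho^2/16}\le(\EE e^{\theta U})^{1/2}(\EE e^{\theta\ell_1})^{1/2}\le e^{3\theta I/2}\le e^{u/8}.
\]
Let $r=u/(20\sqrt V)$. Since $r\rho\le\theta\rho^2/16+4r^2/\theta$ and $4r^2/\theta\le u/8$, we have $\EE e^{r\rho}\le e^{u/4}$. Hence, outside an event of probability $e^{-u/4}$, every $h$ with $|h|\le r$ satisfies
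\[
\ell(X_i,\hat Y_S)-\ell(X_i,\hat Y_S+h)=\log\int\exp\big(e^S\ip h{x-X_i}\big)\,\pi_{S,\hat Y_S}(\mathrm dx)<u/2 .
\]
If $|Y_S-\hat Y_S|\le r$, then \eqref{eq:high} gives $\ell(X_i,Y_S)>I-3u/4$, which contradicts \eqref{eq:low}. The exceptional events have total probability at most $8\sqrt V/u+3e^{-u/4}\le2\delta$. \qed

\subsection{Proof of Theorem~\ref{thm:exact}}

Theorem~\ref{thm:threshold} applies at $S_-$ and at $S_+$, with $u=\epsilon\log n$ and $\delta\to0$ slowly. Put $T_\pm=m_{S_\pm}(Y_{S_\pm})$ and $T'=m_{S_-}(\hat Y_{S_-})$. These points lie in the unit ball, and $m_{S_-}$ is $e^{S_-}$-Lipschitz. So part (i) gives $\EE|T'-T_-|^2\to0$. For DDIM, Lemma~\ref{lem:end} then gives $\|\hat T-T\|_{L^2}\le(1+\sqrt2)\sqrt{\mmse_{S_-}}+o(1)$.

Consider DDPM. By part (ii), the expected denoising error of $\hat\mu$ at time $S_+$ tends to zero. By Lemma~\ref{lem:end} applied to $\hat\mu$, the output $\hat T$ is within $o(1)$ in $L^2$ of an $\cF_{S_+}$-measurable vector. Since $T_+=\EE[T\,|\,\cF_{S_+}]$,
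\[
\EE|T-\hat T|^2=\mmse_{S_+}+\EE|T_+-\hat T|^2+o(1).
\]
By \eqref{eq:planted} applied to $\hat\mu$, the pair $(\hat T,\hat Y_{S_-})$ has the law of $(X,e^{S_-}X+Z)$ after averaging over the data. Hence
\[
\EE|T_--\hat T|^2=\EE|T'-\hat T|^2+o(1)=\mmse_{S_-}+o(1).
\]
Let $q=\mmse_{S_-}-\mmse_{S_+}=\EE|T_+-T_-|^2\le1$. Replacing $T_+$ by $T_-$ changes $\EE|T_+-\hat T|^2$ by at most $4\sqrt q$. The total error is at most $4\sqrt q+q+o(1)$. \qed

\subsection{Proof of Theorem~\ref{thm:rate}}

Let $\hat Y$ be the exact sampler of $\nu$, where either $\nu=\hat\mu$ or $e^SW_2(\mu,\nu)\le1$. By Lemma~\ref{lem:end} and \eqref{eq:shift}, both $\EE|T_\mu-m_S(Y_S)|^2$ and $\EE|T_\nu-m_S(\hat Y_S)|^2$ are at most $Ce^{-2S}$. If $|v_S|\le1$, Lemma~\ref{lem:local} gives $|m_S(\hat Y_S)-m_S(Y_S)|\le H_Se^{-S}$. Thus
\begin{equation}\label{eq:final}
|v_S|\le1\quad\text{implies}\quad|T_\nu-T_\mu|\le Me^{-S}.
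\end{equation}
It remains to choose $S$ so that Theorem~\ref{thm:multi} applies. We work on the event, of probability at least $1-\delta$, where each of the finitely many variables $M$ is at most $C/\delta$. If our choice of $S$ is negative, the claim follows from $|T_\nu-T_\mu|\le2$.

\subsubsection{Empirical Model}

Let $\Sigma_s(y)=\EE_{\pi_{s,y}}[e^{\ell_s}(1+|\xi|^2)]$. Bounding the variance in \eqref{eq:iid} and integrating over $y$ gives
\[
\EE\big[|\varepsilon_s|\,\Sigma_s(\hat Y_s)^{-1/2}\big]\le n^{-1/2}.
\]
If $s\in[j-1,j]$ and $|v_s|\le1$, then $\Sigma_s(\hat Y_s)\le H_{j-1}e^{\iota_{j-1}+H_{j-1}}$ by Lemma~\ref{lem:local}. Hence
\[
\cE_j\le n^{-1/2}e^{\iota_{j-1}/2+H_{j-1}}F_j\qquad\text{with }\EE F_j\le1 .
\]
For $s\le0$, convexity gives $\EE e^{\ell_s}\le\iint\exp(e^{2s}|x-x'|^2)\,\mu(\mathrm dx)\mu(\mathrm dx')\le e^4$. So \eqref{eq:iid} yields $\EE|\varepsilon_s|\le Ce^sn^{-1/2}$, and $\EE\cE_0\le Cn^{-1/2}$.

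Apply (N1) to $H_{j-1}$, $\log_+F_j$ and $\log_+(\sqrt n\,\cE_0)$, and use \eqref{eq:iota}. We obtain $\cE_j\le n^{-1/2}e^{\iota_j/2+M\omega_j}$ for all $0\le j\le S$. Since $\kappa\ge1$ and $\iota_j\le dj+M\omega_j$,
\[
\frac{\cE_j}{G_j}\le n^{-1/2}\exp\Big(\Big(\frac12-\frac1{2\kappa}\Big)\iota_j-\frac{\kappa j}2+M\omega_j\Big)\le n^{-1/2}e^{(d/2-\kappa)j+M\omega_j}.
\]
The hypothesis of Theorem~\ref{thm:multi} therefore holds if
\[
n^{-1/2}e^{dS/2}\sum_{k=0}^S\exp\big(C\delta^{-1}(1+k)^{4/5}-(d/2-\kappa)k\big)\le1 .
\]
If $d>4$, then $d/2>\kappa$, and the sum is at most $e^{C\delta^{-5}}$ by Young's inequality. Take the largest integer $S$ with $e^{dS/2}\le\sqrt n\,e^{-C\delta^{-5}}$. Then \eqref{eq:final} proves (i). If $d\le4$, the left side is at most $C_{\delta,\gamma}n^{-1/2}e^{S/(2\gamma)}$, because $1/(2\gamma)>\kappa$. This proves (ii).

\subsubsection{Wasserstein Perturbation}

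Let $(X,X')$ be an optimal coupling, independent of $Z$, and let $w=W_2(\mu,\nu)>0$. For $\tau\in[0,1]$ put $X^\tau=X+\tau(X'-X)$, and let $h=e^s(X'-X)$. As in \eqref{eq:iid},
\[
\EE|\varepsilon_s|=\int\Big|\int\varphi(y-e^sx)\big(e^sx-b_s(y)\big)(\nu-\mu)(\mathrm dx)\Big|\ud y .
\]
Differentiating the inner integrand along $X^\tau$ gives
\[
\EE|\varepsilon_s|\le\int_0^1\EE\Big[|h|+|\ip hZ|\,\big|e^sX^\tau-b_s(e^sX^\tau+Z)\big|\Big]\ud\tau\le Ce^sw
\]
whenever $e^sw\le1$. The last step uses Cauchy--Schwarz, with \eqref{eq:shift} for $s\ge0$ and \eqref{eq:crude} for $s\le0$. By (N1), $\cE_j\le we^{j+M\omega_j}$.

Since $\iota_j\ge0$ and $\kappa\ge2$, we have $G_j\ge e^j$. So the hypothesis of Theorem~\ref{thm:multi} holds if $w(1+S)\exp(\kappa S+C\delta^{-1}\omega_0)\le1$. As $1/\gamma>\kappa$, it suffices that $C_{\delta,\gamma}\,we^{S/\gamma}\le1$. Take the largest such integer $S$. Then $e^Sw\le1$, and \eqref{eq:final} proves (iii). \qed

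\subsection{Proof of Proposition~\ref{prop:lower}}

Let $\mu$ be uniform on $4n$ independent uniform points of the cube. Given $\mu$ and the training data, $T_\mu$ is uniform on these atoms. So it is a training point with probability at most $1/4$.

Given the sampled indices, the unseen atoms are uniform on the cube and independent of the training data and the seed. The probability that one of them lies within distance $r$ of $\tilde T$ is at most $4n(2r\sqrt d)^d$. This is at most $1/4$ for $r=c_dn^{-1/d}$ with $c_d$ small. Hence $\PP(|\tilde T-T_\mu|\le r)\le1/2$ on average over $\mu$, and therefore for some $\mu$. \qed

\end{document}
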